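# Paired Test of Directed Changes in Dense Matrix Graphs with Feedback and Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing two partial correlation networks can show that a link has changed, but not which region is responsible. We show that paired scans can answer this directed question. We consider two linear structural equation systems whose unobserved inputs have the same covariance in both scans and a symmetric positive definite covariance between scans. The networks may be dense and cyclic, and the inputs may be correlated across regions. The regions whose outgoing connections changed, called senders, are then identified, as are the total effects of their changes.

Suppose the data are Gaussian, with bounded spectrum and between-scan canonical correlations bounded away from zero. Let there be $n$ subjects, $q$ time points, at most $s$ senders, and a number $p$ of regions polynomial in $N=nq$. For each $\delta>0$ and $n\ge n_0(\delta)$, we give a polynomial-time estimator of each effect with error $O_p(N^{-1/2}+sN^{-1+\delta})$. For $3\le s\le p^{1/3}$, a minimax lower bound of order $\min\{1,N^{-1/2}+s\log p/N\}$ shows that this is optimal up to the factor $N^\delta$. If $s\le N^{1/2-\delta}$ and $\log p=o(n^{1/3})$, the resulting test asymptotically controls the false discovery rate and detects every effect above a constant multiple of $(\log p/N)^{1/2}$.

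**Keywords:** Canonical correlation; Effective connectivity; Hidden confounding; Minimax rate; Multiple testing; Paired samples.

## 1. Introduction

Many imaging studies scan the same subjects before and after a treatment to learn where it acted. The usual analysis compares two partial correlation networks. The underlying scientific question is directed: whose influence on the rest of the brain has changed? This is a question about effective connectivity (Friston, 2011). It is hard because brain networks contain feedback, receive unobserved common input, and need not be sparse.

Inference on undirected changes is well developed. Xia, Cai and Cai (2015) test differences between sparse precision matrices. Zhao, Cai and Li (2014) estimate the difference directly, and Kim, Liu and Kolar (2021) and Hellstern, Kim and Shojaie (2026) develop inference for direct estimators. Mohan et al. (2014) look for nodes at which the difference concentrates. Ye, Xia and Li (2019) treat paired matrix samples, and use the covariance between scans to correct the variance of their statistic. All these targets are functions of the two marginal distributions. Without further restrictions, the marginal covariances cannot tell whether any given region changed its outgoing connections (Proposition 2).

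Existing directed methods rest on other kinds of structure. Wang et al. (2018) estimate the difference of two acyclic graphs with a common ordering, under faithfulness-type conditions and in time exponential in the number of changed nodes. Bystrova and Devijver (2026) study acyclic difference graphs without hidden confounders. Rothenhäusler et al. (2015) allow feedback and confounding, but learn one fixed network from at least three environments. Hütter and Rigollet (2019) obtain rates for sparse cyclic networks under designed interventions.

The closest ideas use pairing itself. Brehmer et al. (2022) identify acyclic models from pairs that share their noise outside the intervention target. Heurtebise et al. (2025) identify acyclic linear models from correlated views, when the disturbances are independent across nodes and satisfy a diversity condition. Both recover a whole graph, which is not possible under our assumptions.

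In this article, we develop a paired test for directed changes that allows feedback, hidden confounding, dense networks and $p\gg N$ together. The only sparsity assumption is that few regions are senders. The effects of interest are entries of the map that matches the canonical variates of the two scans (Hotelling, 1936). Canonical variates are already used to align neural recordings (Gallego et al., 2020), and the identification step is short. The difficulty is statistical, because this map is a nonlinear function of three dense matrices that cannot be consistently estimated in operator norm. Our main theorem shows that its entries can still be estimated at the parametric rate, in polynomial time and with no minimum signal condition, when $s\le N^{1/2-\delta}$ and the conditions of Appendix A hold. We know of no earlier result of this kind.

The causal reading requires inputs whose covariance is unchanged and which have a component that repeats between scans. Repeated task designs are the natural setting. Resting-state scans may have no such component.

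Section 2 gives the model and the procedure, Section 3 the theory, and Section 4 three analytic examples. We report no simulations or data analysis. Conditions, lemmas and proofs are in the appendix.

## 2. Paired test

### 2.1 Problem formulation

Let $X^{(t)}\in\mathbb R^{p\times q}$ be a subject's mean-zero scan at visit $t=1,2$. We assume
$$
X^{(t)}=D_tY^{(t)},\qquad Y^{(t)}=B_tY^{(t)}+E^{(t)} .\tag{1}
$$
The entry $(B_t)_{ji}$ is the direct effect of region $i$ on region $j$. The matrix $B_t$ has zero diagonal, $I-B_t$ is invertible, and $D_t$ is an unknown invertible diagonal matrix of gains. The unobserved inputs satisfy, for some $\gamma>0$,
$$
q^{-1}\mathbb E\,E^{(t)}E^{(t)\top}=V_0\succ0\quad(t=1,2),\qquad
q^{-1}\mathbb E\,E^{(1)}E^{(2)\top}=V_{12}=V_{12}^\top\succeq\gamma V_0 .\tag{2}
$$
For example, $E^{(t)}$ may be the sum of a nondegenerate component shared by the two scans and independent, identically distributed scan noise. Neither $V_0$ nor $V_{12}$ need be diagonal, so hidden confounders are allowed. No Kronecker structure is assumed.

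Call region $i$ a *sender* if $B_1e_i\ne B_2e_i$, and let $S$ be the set of senders. Put $A_t=(I-B_t)D_t^{-1}$ and
$$
Q=A_2^{-1}A_1=D_2\{I+(I-B_2)^{-1}(B_2-B_1)\}D_1^{-1}.
$$
Thus $QX^{(1)}$ is the scan that the second network would have produced from the first inputs. For $j\ne i$, the entry $Q_{ji}$ is, up to gains, the total effect on region $j$ of the change in the outgoing connections of $i$. We test the ordered hypotheses
$$
H_{0,j,i}:Q_{ji}=0\quad\text{versus}\quad H_{1,j,i}:Q_{ji}\neq0,\qquad 1\le i\ne j\le p .
$$

Write $\Sigma_t=q^{-1}\mathbb EX^{(t)}X^{(t)\top}$ and $\Sigma_{12}=\Sigma_{21}^\top=q^{-1}\mathbb EX^{(1)}X^{(2)\top}$. Let $\boldsymbol\Sigma$ be the $2p\times2p$ matrix with these blocks. For a set $T$ of regions, a subscript $T$ denotes the corresponding subvector or principal submatrix. In dimension $2p$, each region has two coordinates, one for each scan. The polar factor of an invertible matrix $M$ is $\operatorname{pol}(M)=(MM^\top)^{-1/2}M$.

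**Proposition 1.** *Assume (1) and (2).*

*(i) Region $i$ is a sender if and only if $Q_{ji}\ne0$ for some $j\ne i$.*

*(ii) For every nonempty $T\supseteq S$, the singular values of $M_T=\Sigma_{2,T}^{-1/2}\Sigma_{21,T}\Sigma_{1,T}^{-1/2}$ lie in $[\gamma,1]$, and*
$$
Q_T=\Sigma_{2,T}^{1/2}\operatorname{pol}(M_T)\,\Sigma_{1,T}^{-1/2}.\tag{3}
$$
*In particular, $\boldsymbol\Sigma$ determines $Q$ and $S$.*

*(iii) If the gains are positive, every link whose partial correlation changes has a sender at one of its ends.*

By part (ii), regions that are not senders can be discarded at no cost, however strongly they are connected to the rest. The next proposition marks the limits of identification.

**Proposition 2.** *(i) Suppose $\Sigma_1,\Sigma_2,\Sigma_{12}$ are invertible, and define $Q$ by (3) with $T=\{1,\dots,p\}$. Then (1) and (2) hold with $A_1=A_2Q$ and some $\gamma>0$, for every invertible $A_2$ such that $A_2$ and $A_2Q$ have no zero diagonal entry.*

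*(ii) Let $p\ge2$. For any positive definite $\Sigma_1,\Sigma_2$ and any region $i$, there are two models with these marginal covariances such that $i$ is a sender in one and not in the other.*

So $B_1$ and $B_2$ themselves are not identified. Also, without a bound on $|S|$, the structural assumption cannot be checked beyond the invertibility in part (i). That part covers the model of Ye, Xia and Li (2019) whenever the between-scan spatial covariance is invertible and the between-scan temporal covariance has nonzero trace.

### 2.2 Test statistic

Fix $i\ne j$. If $S$ were known, we could apply (3) to $S\cup\{i,j\}$. Weak senders cannot be found reliably, so we instead control the error caused by omitting them.

Let $L=\lceil(\log N)^2\rceil$ and $\theta_l=(2l-1)\pi/(4L)$ for $l=1,\dots,L$. Define
$$
H_l=\begin{pmatrix}\sin^2\theta_l\,\Sigma_1&\cos\theta_l\,\Sigma_{12}\\ \cos\theta_l\,\Sigma_{21}&-\Sigma_2\end{pmatrix},\qquad
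b=\begin{pmatrix}e_i\\0\end{pmatrix},\qquad
c=\begin{pmatrix}\Sigma_{12}e_j\\0\end{pmatrix}.
$$
Both $H_l=H_l(\boldsymbol\Sigma)$ and $c=c(\boldsymbol\Sigma)$ are linear in $\boldsymbol\Sigma$. For $T\supseteq\{i,j\}$ and $\beta\in\{b,c\}$, let $x_l^\beta(T)$ be the vector supported on $T$ that solves $(H_lx)_T=\beta_T$. Its residual $r_l^\beta(T)=\beta-H_lx_l^\beta(T)$ vanishes on $T$. Set
$$
F(T)=\frac1L\sum_{l}c^\top x_l^b(T),\qquad
g_a(T)=\frac1L\sum_l\sum_{\beta\in\{b,c\}}\|r_l^\beta(T)_a\|^2\quad(a=1,\dots,p).
$$

**Proposition 3.** *Under conditions (A1) and (A2) of Appendix A, every $T\supseteq\{i,j\}$ satisfies*
$$
|F(T)-Q_{ji}|\le2Ke^{-4L\gamma}+K\gamma^{-2}\sum_{a\in S}g_a(T).
$$

We estimate these quantities as follows. Fix an integer $d\ge2$. Form $(d+2)^2$ disjoint batches, each of $\lfloor n/\{2(d+2)^2\}\rfloor$ subjects, and group them into $d+2$ folds of $d+2$ batches. The remaining $n_1\ge n/2$ subjects form the evaluation sample.

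Within a fold, let $H_l^{(h)}$ and $\beta^{(h)}$ be computed from the sample second moment matrix of batch $h=0,\dots,d+1$, with $b^{(h)}=b$. Let $P$ be the pseudoinverse of $H^{(0)}_{l,T}$, padded with zeros. Starting from $x_0=0$, compute
$$
x_h=x_{h-1}+P\{\beta^{(h)}-H_l^{(h)}x_{h-1}\},\qquad h=1,\dots,d .\tag{4}
$$
Put $\hat x_l^\beta(T)=x_d$. Let $\hat r_l^\beta(T)$ equal $\beta^{(d+1)}-H_l^{(d+1)}x_d$ outside $T$ and zero on $T$. Define $\hat g_a(T)$ from these residuals as above. Using independent batches to remove higher-order bias is a known device; see Koltchinskii and Li (2023).

Section 2.3 uses folds $1,\dots,d$ to build a list $\mathcal T$ of $N$ sets. Compute $\hat x_l^b(T)$ from fold $d+1$ and $\hat x_l^c(T)$ from fold $d+2$. For evaluation subject $k$, let $\hat{\boldsymbol\Sigma}_k=q^{-1}X_kX_k^\top$, where $X_k$ stacks the two scans. Define
$$
Z_k=\frac1{NL}\sum_{T\in\mathcal T}\sum_{l}\Big\{c(\hat{\boldsymbol\Sigma}_k)^\top\hat x_l^b(T)+b^\top\hat x_l^c(T)-\hat x_l^c(T)^\top H_l(\hat{\boldsymbol\Sigma}_k)\hat x_l^b(T)\Big\}.
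$$
This is an orthogonal score of the usual kind (Chernozhukov et al., 2018). The estimator, its variance estimate and the test statistic are
$$
\hat Q_{ji}=\frac1{n_1}\sum_kZ_k,\qquad
\hat\Theta_{ji}=\frac1{n_1^2}\sum_k(Z_k-\hat Q_{ji})^2,\qquad
W_{ji}=\frac{\hat Q_{ji}}{\max\{\hat\Theta_{ji},(N\log N)^{-1}\}^{1/2}} .
$$
Since $\hat\Theta_{ji}$ is computed across subjects, it accounts for both temporal and between-scan dependence.

### 2.3 Bias correction

By Proposition 3, it suffices to find a list on which the average of $g_a(T)$ is small for every region $a$. The matrices $H_l$ are indefinite, so enlarging $T$ does not decrease an energy as it would in least squares. We use random sampling with iterated reweighting, an idea that Clarkson (1995) introduced for linear programming.

Let $\mathcal T_0$ consist of the single set $\{i,j\}$. At stage $\nu=1,\dots,d$, put $m=m_\nu=\lceil N^{1-\nu/d}\rceil$, set all weights $w_a$ to one, and repeat the following $N$ times.

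1. Put $\pi_a=w_a/\sum_{a'}w_{a'}$. Independently, draw $T^0$ uniformly from $\mathcal T_{\nu-1}$ and regions $a_1,\dots,a_m$ from $\pi$.
2. Append $T=T^0\cup\{a:\pi_a>1/m\}\cup\{a_1,\dots,a_m\}$ to the list $\mathcal T_\nu$.
3. Compute $\hat g_a(T)$ from fold $\nu$, and multiply each $w_a$ by $1+\hat g_a(T)$.

Finally, let $\mathcal T=\mathcal T_d$.

Several stages are needed because choosing $m$ regions from the data leaves an overfitting error of order $m/N$ in the scores $g_a$. Each stage repairs the error of the one before, using fresh data and fewer additions. The whole procedure takes time polynomial in $(N,p)$ and requires no knowledge of $s$, $\gamma$ or the spectral bound $K$.

### 2.4 Multiple testing

Let $\Phi$ be the standard normal distribution function and $P_{ji}=2\{1-\Phi(|W_{ji}|)\}$. With $\ell=p(p-1)$, put $x_\alpha=\alpha/(\ell\sum_{k\le\ell}k^{-1})$. We use the rule of Benjamini and Yekutieli (2001): reject the $R$ smallest p-values, where $R$ is the largest $k$ with $P_{(k)}\le kx_\alpha$, or zero if there is none.

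To report senders, we use the Bonferroni rule $P_{ji}\le\alpha/\ell$, and declare $i$ a sender when some $H_{0,j,i}$ is rejected.

## 3. Theory

Conditions (A1)–(A4) are stated in Appendix A. They require Gaussian data with spectral bound $K$, model (1)–(2), at most $s$ senders, $p\le N^\kappa$ and $n\ge2(d+2)^2$. Unless stated otherwise, constants $C$ and $N_0$ depend only on $(K,\gamma,\kappa,d)$.

The first result controls the omitted senders, although the procedure never tries to identify them.

**Proposition 4.** *Under (A1)–(A4) and for $N\ge N_0$, with probability at least $1-e^{-(\log N)^2/C}$,*
$$
\frac1N\sum_{T\in\mathcal T}\sum_{a\in S}g_a(T)\le(\log N)^C\,sN^{-1+1/d}.
$$

**Theorem 1.** *Under (A1)–(A4), for $N\ge N_0$, $i\ne j$ and $1\le u\le N$,*
$$
\mathbb P\Big\{|\hat Q_{ji}-Q_{ji}|>C\sqrt{u/N}+(\log N)^C\,sN^{-1+1/d}\Big\}\le2e^{-u}+e^{-(\log N)^2/C}.
$$

Taking $d>1/\delta$ gives the rate $N^{-1/2}+sN^{-1+\delta}$. The density of $B_1$, $B_2$, $V_0$ and $V_{12}$ plays no role, and a sender may change all of its outgoing connections.

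**Theorem 2.** *Fix $\alpha\in(0,1)$, $\delta\in(0,1/2)$ and $d>1/\delta$. Suppose (A1)–(A4) hold, $s\le N^{1/2-\delta}$, $p\to\infty$ and $\log p=o(n^{1/3})$. The following hold uniformly over such models.*

*(i) The first rule of Section 2.4 has false discovery rate at most $\alpha+o(1)$.*

*(ii) The Bonferroni rule makes a false rejection with probability at most $\alpha+o(1)$. The same bound holds for falsely declaring any sender.*

*(iii) With probability tending to one, both rules reject every $H_{0,j,i}$ with $|Q_{ji}|\ge C(\log p/N)^{1/2}$.*

For the lower bound, let $\mathcal M$ be the class of models satisfying (A1)–(A3).

**Theorem 3.** *Let $K\ge2$, $0<\gamma\le1/4$ and $3\le s\le p^{1/3}$. There is an absolute constant $c_0>0$ with the following properties.*

*(i) For any $i\ne j$ and any estimator $\tilde Q_{ji}$,*
$$
\sup_{\mathcal M}\mathbb P\bigg[|\tilde Q_{ji}-Q_{ji}|\ge c_0\min\Big\{1,\frac1{\gamma\sqrt N}+\frac{s\log p}{\gamma^2N}\Big\}\bigg]\ge\frac38 .
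$$

*(ii) For any procedure with false discovery rate at most $\alpha$ on $\mathcal M$, some model in $\mathcal M$ has*
$$
\max_{i\ne j}|Q_{ji}|\ge c_0\min\Big\{1,\frac{\sqrt{\log p}}{\gamma\sqrt N}+\frac{s\log p}{\gamma^2N}\Big\},
$$
*while the probability of any rejection is at most $\alpha+1/4$.*

Consider fixed $\gamma\le 1/4$, $s^3\le p\le N^\kappa$ and $n\ge n_0(\delta)$. The parametric rate is attainable when $s\le N^{1/2-\delta}$ and unattainable when $s\gg N^{1/2}/\log p$. Uniform consistency is attainable when $s\le N^{1-\delta}$ and unattainable when $s\gtrsim N/\log p$. The detection threshold of Theorem 2(iii) has the optimal order.

Two gaps remain. We have not removed the factor $N^\delta$ from the second term of the rate. We also have not optimized the dependence on $\gamma$ in the upper bound, where the constants and logarithmic powers are large.

## 4. Examples

In the first two examples, $p=2$, $B_1=0$, $V_0=I$ and $V_{12}=\gamma I$. The gains are positive and make all variances one.

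*A new connection.* If a connection $1\to2$ appears and creates correlation $\rho$, then
$$
\Sigma_{21}=\gamma Q,\qquad Q=\begin{pmatrix}1&0\\ \rho&\sqrt{1-\rho^2}\end{pmatrix}.
$$
A connection $2\to1$ of the same strength gives identical $\Sigma_1$ and $\Sigma_2$, but moves the nonzero off-diagonal entry of $\Sigma_{21}$ to the other side. Only the pairing separates the two cases.

*A new feedback loop.* If $B_2$ is a nonzero skew-symmetric matrix, then $Q$ is a nontrivial rotation and $\Sigma_1=\Sigma_2=I$. Both regions are senders, yet no correlation or partial correlation changes.

*No change.* Let $B_1=B_2=0$ and $D_1=D_2=I$, with confounded inputs. The regression of the second scan on the first has coefficient matrix $V_{12}V_0^{-1}$. This is generally dense and asymmetric, and so suggests directed effects. In contrast, $Q=I$.

# Appendix

## A. Regularity conditions

**(A1)** The subjects are independent and identically distributed. The $2pq$ entries of a subject's two scans are jointly Gaussian with mean zero, and their covariance matrix has operator norm at most $K$. Also, $\lambda_{\min}(\Sigma_t)\ge1/K$ for $t=1,2$.

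**(A2)** Equations (1) and (2) hold with the constant $\gamma$.

**(A3)** $|S|\le s$, where $s\ge1$.

**(A4)** $p\le N^\kappa$ and $n\ge2(d+2)^2$.

Condition (A1) allows nonstationary and nonseparable dependence, and implies $\|\boldsymbol\Sigma\|\le K$. No temporal covariance is estimated. Theorem 1 allows $n$ to stay fixed as $q$ grows.

Below, $x\prec y$ means $x\le(\log N)^Cy$ for $N\ge N_0$. An event is *overwhelming* if it fails with probability at most $e^{-(\log N)^2/C}$. An intersection of polynomially many such events is overwhelming. Put $\eta=N^{-1/(2d)}$ and $\bar m=2+2dm_1$. Every set used by the procedure has size at most $\bar m$.

## B. Technical lemmas

**Lemma 1.** *Assume (A1) and (A4).*

*(i) Let $\hat{\boldsymbol\Sigma}$ be the sample second moment matrix of $n'$ subjects, and $N'=n'q$. For fixed $\Psi$ and $u>0$,*
$$
\mathbb P\Big[|\operatorname{tr}\Psi(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)|>C\|\Psi\|_F\big\{\sqrt{u/N'}+u/N'\big\}\Big]\le2e^{-u}.
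$$

*(ii) On an overwhelming event $\mathcal E$, every batch satisfies $\|(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)_T\|\prec\eta$ for all $|T|\le\bar m$.*

*Proof.* We have $\operatorname{tr}\Psi\hat{\boldsymbol\Sigma}=z^\top Az$ with $z$ standard Gaussian, $\|A\|_F\le K\|\Psi\|_F/\sqrt{N'}$ and $\|A\|\le K\|\Psi\|_F/N'$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the deviation of $z^\top Az$ by $C(\|A\|_F\sqrt u+\|A\|u)$ with probability at least $1-2e^{-u}$. This gives (i).

For (ii), take $u=\bar m(\log N)^2$. Apply (i) over at most $(p+1)^{\bar m}$ sets and, for each set, a $1/4$-net of unit vectors of size at most $9^{2\bar m}$. ∎

We will also use that, for vectors $v,z$, the linear functional $\Delta\mapsto v^\top\{c(\Delta)-H_l(\Delta)z\}$ has the form $\operatorname{tr}\Psi\Delta$ with
$$
\|\Psi\|_F\le\|v\|(1+\|z\|).\tag{5}
$$
Moreover, $\|H_l(\Delta)_T\|\le2\|\Delta_T\|$, and $\|c(\Delta)_T\|\le\|\Delta_T\|$ when $j\in T$.

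**Lemma 2.** *Assume (A1) and (A2). All sets below contain $\{i,j\}$.*

*(i) $\|H_l\|\le2K$ and $\|H_{l,T}^{-1}\|\le4KL^2$. Hence $\|x_l^\beta(T)\|\prec1$ and $\sum_ag_a(T)\prec1$.*

*(ii) If $T\supseteq S$, then $\|H_{l,T}^{-1}\|\le2K/\gamma^2$.*

*(iii) If $T^0\subseteq T$, then $\sum_{a\in T\setminus T^0}g_a(T\setminus\{a\})\prec\sum_{a\in T}g_a(T^0)$.*

*Proof.* (i) The first bound follows from $\|\boldsymbol\Sigma\|\le K$. For $z=(z_1,z_2)$ supported on $T$,
$$
(z_1,-z_2)^\top H_lz=\sin^2\theta_l\,z_1^\top\Sigma_1z_1+z_2^\top\Sigma_2z_2\ge\|z\|^2/(4KL^2).
$$
This gives the second bound.

(ii) Whiten each scan and use the singular value decomposition of $M_T$. Then $H_{l,T}$ becomes a direct sum of blocks
$$
\begin{pmatrix}\sin^2\theta_l&\sigma\cos\theta_l\\ \sigma\cos\theta_l&-1\end{pmatrix},\qquad\sigma\in[\gamma,1].
$$
Each has norm at most $2$ and determinant of absolute value at least $\gamma^2$. Undoing the whitening costs a factor $K$.

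(iii) Suppress $l$ and $\beta$. For any $T^0\subseteq T$, the defining equations give
$$
\{x(T)-x(T^0)\}_T=H_T^{-1}r(T^0)_T.\tag{6}
$$
Apply this first to the subset $U=T\setminus\{a\}$. By block inversion,
$$
r(U)_a=(H_{aa}-H_{aU}H_U^{-1}H_{Ua})\,x(T)_a ,
$$
so $\|r(U)_a\|\prec\|x(T)_a\|$ by (i). Since $x(T^0)$ vanishes outside $T^0$, a second use of (6) gives
$$
\sum_{a\in T\setminus T^0}\|r(T\setminus\{a\})_a\|^2\prec\|x(T)-x(T^0)\|^2\prec\|r(T^0)_T\|^2 .
$$
Sum over $\beta$ and average over $l$. ∎

**Lemma 3.** *Assume (A1), (A2) and (A4). Fix a fold, $l$, $\beta$, and $T\supseteq\{i,j\}$ with $|T|\le\bar m$. On $\mathcal E$ we have $\|\hat x-x\|\prec\eta$. For each fixed unit vector $v$ and $1\le u\le N$, there is an exceptional event of probability at most $Ce^{-u}$, determined by that fold, outside which, on $\mathcal E$,*
$$
|v^\top(\hat x-x)|+|v^\top(\hat r-r)|\prec\sqrt{u/N}.
$$

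*Proof.* For $1\le h\le d+1$, put $\xi_h=(\beta^{(h)}-\beta)-(H^{(h)}-H)x_{h-1}$. On the coordinates of $T$, let $\Pi=I-PH_T$. Since $P(\beta-Hx)=0$, recursion (4) gives $x_h-x=\Pi(x_{h-1}-x)+P\xi_h$. Therefore
$$
\hat x-x=-\Pi^dx+\sum_{h=1}^d\Pi^{d-h}P\xi_h.\tag{7}
$$
On $\mathcal E$, Lemma 2(i) shows that $H_T^{(0)}$ is invertible, $\|P\|\prec1$ and $\|\Pi\|\prec\eta$. Also $\|(\xi_h)_T\|\prec\eta(1+\|x_{h-1}\|)$. By induction, $\|x_h\|\prec1$ and $\|x_h-x\|\prec\eta$ for $1\le h\le d$.

On $\mathcal E$, the first term of (7) has norm $\prec\eta^d=N^{-1/2}$. Given batches $0,\dots,h-1$, the vectors $v_h=(\Pi^{d-h}P)^\top v$ and $x_{h-1}$ are fixed. By (5) and Lemma 1(i),
$$
|v_h^\top\xi_h|\le C\|v_h\|(1+\|x_{h-1}\|)\sqrt{u/N}
$$
except with probability $2e^{-u}$. On $\mathcal E$ the right side is $\prec\sqrt{u/N}$. This proves the bound for $\hat x$.

Outside $T$ we have $\hat r-r=\xi_{d+1}-H(\hat x-x)$, and on $T$ the difference is zero. Let $v'$ be $v$ with its coordinates in $T$ set to zero. Apply Lemma 1(i) to $v'^\top\xi_{d+1}$, and the bound just proved to the fixed vector $Hv'$. ∎

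## C. Proofs

### C.1 Proof of Proposition 1

The equation $Qe_i\in\operatorname{span}(e_i)$ holds if and only if $(I-B_1)e_i$ is a multiple of $(I-B_2)e_i$. Both vectors have $i$th coordinate one, so this means $B_1e_i=B_2e_i$. This proves (i).

Since $A_tX^{(t)}=E^{(t)}$, condition (2) gives
$$
Q\Sigma_1Q^\top=\Sigma_2,\qquad Q\Sigma_{12}=A_2^{-1}V_{12}A_2^{-\top}\succeq\gamma\Sigma_2,
$$
and $Q\Sigma_{12}$ is symmetric. If $T\supseteq S$, then (i) shows that $Q_{aa'}=0$ for $a\in T$ and $a'\notin T$. Hence both relations hold with every matrix restricted to $T$.

It follows that $O=\Sigma_{2,T}^{-1/2}Q_T\Sigma_{1,T}^{1/2}$ is orthogonal, and that $\Gamma=\Sigma_{2,T}^{-1/2}Q_T\Sigma_{12,T}\Sigma_{2,T}^{-1/2}$ is symmetric with $\Gamma\succeq\gamma I$. Since $\Gamma=OM_T^\top$, we have $M_T=\Gamma O$, which proves (3). The singular values of $M_T$ are canonical correlations and so are at most one.

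Finally, $\Sigma_1^{-1}=Q^\top\Sigma_2^{-1}Q$. For $i,j\notin S$ this gives $(\Sigma_1^{-1})_{ij}=Q_{ii}Q_{jj}(\Sigma_2^{-1})_{ij}$, where $Q_{ii}=(D_2)_{ii}/(D_1)_{ii}>0$. Normalizing proves (iii). ∎

### C.2 Proof of Proposition 2

(i) Put $D_t=\operatorname{diag}(A_t)^{-1}$, $B_t=I-A_tD_t$ and $E^{(t)}=A_tX^{(t)}$. Then (1) holds. Formula (3) makes $Q\Sigma_1Q^\top=\Sigma_2$ and makes $Q\Sigma_{12}$ symmetric positive definite. So (2) holds, with $\gamma$ equal to the smallest canonical correlation. Almost every matrix $A_2$ meets the stated requirements.

(ii) For an orthogonal $O$, put $Q=\Sigma_2^{1/2}O\Sigma_1^{-1/2}$ and $\Sigma_{21}=Q\Sigma_1/2$. This defines a valid covariance matrix for which (3) returns $Q$. By choosing $O$, the vector $Qe_i$ can be given any direction. Apply part (i) and Proposition 1(i). ∎

### C.3 Proof of Proposition 3

We use a partial fraction identity for the matrix sign function (Kenney and Laub, 1994):
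$$
f(\sigma):=\frac1L\sum_{l=1}^L\frac{\sigma}{\sin^2\theta_l+\sigma^2\cos^2\theta_l}
=\frac{(1+\sigma)^{2L}-(1-\sigma)^{2L}}{(1+\sigma)^{2L}+(1-\sigma)^{2L}}.
$$
Indeed, both sides vanish at infinity and have the simple poles $\pm\sqrt{-1}\tan\theta_l$, with residues $1/(2L\cos^2\theta_l)$. Thus $|1-f(\sigma)|\le2e^{-4L\gamma}$ on $[\gamma,1]$.

Let $T'=T\cup S$, and let $M_{T'}=U_2\Gamma U_1^\top$ be a singular value decomposition. The upper left block of $H_{l,T'}^{-1}$ is
$$
(\sin^2\theta_l\,\Sigma_{1,T'}+\cos^2\theta_l\,\Sigma_{12,T'}\Sigma_{2,T'}^{-1}\Sigma_{21,T'})^{-1}.
$$
Consequently $F(T')=e_j^\top\Sigma_{2,T'}^{1/2}U_2f(\Gamma)U_1^\top\Sigma_{1,T'}^{-1/2}e_i$. By (3), $|F(T')-Q_{ji}|\le2Ke^{-4L\gamma}$.

Now fix $l$ and write $z=x^b(T')-x^b(T)$. The vector $Hz=r^b(T)-r^b(T')$ vanishes on $T$, so $x^c(T)^\top Hz=0$. Using $c=Hx^c(T)+r^c(T)$ and (6),
$$
c^\top z=r^c(T)_{T'}^\top H_{T'}^{-1}r^b(T)_{T'} .
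$$
Both residuals vanish on $T$. Lemma 2(ii) therefore gives $|c^\top z|\le K\gamma^{-2}\{\|r^b(T)_S\|^2+\|r^c(T)_S\|^2\}$. Average over $l$. ∎

### C.4 Proof of Proposition 4

Define
$$
G_\nu(k)=\max_{|J|\le k}\ \frac1{|\mathcal T_\nu|}\sum_{T\in\mathcal T_\nu}\sum_{a\in J}g_a(T).
$$
We show that, on an overwhelming event, for all $k\ge1$ and $1\le\nu\le d$,
$$
G_\nu(k)\prec\frac k{m_\nu}G_{\nu-1}(2m_\nu)+\frac{k+m_\nu}N.\tag{8}
$$
Fix $\nu$, write $m=m_\nu$, and condition on the earlier stages.

*Step 1: accuracy of the scores.* Every set that can occur at this stage belongs to
$$
\mathcal F=\{T^0\cup J:T^0\in\mathcal T_{\nu-1},\ |J|\le2m\}.
$$
This family is independent of fold $\nu$ and has at most $N(p+1)^{2m}$ members. Put
$$
\Delta_a(T)=L^{-1}\sum_{l,\beta}\|\hat r_l^\beta(T)_a-r_l^\beta(T)_a\|^2 .
$$
Apply Lemma 3 with $u=m(\log N)^2$ to all $T\in\mathcal F$, all $l$ and $\beta$, and a $1/2$-net of the unit vectors supported on each set of at most $m$ regions. There are $e^{O(m\log N)}$ cases. Hence, on an overwhelming event,
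$$
\sum_{a\in J}\Delta_a(T)\prec(|J|+m)/N\qquad\text{for all }T\in\mathcal F\text{ and all }J.\tag{9}
$$
The net gives (9) for $|J|\le m$, and larger sets are split into pieces of size at most $m$.

We have $\hat g_a\le2g_a+2\Delta_a$ and $g_a\le2\hat g_a+2\Delta_a$. In particular, $\hat g_a(T)\le\bar g$ on $\mathcal F$ for a deterministic $\bar g\prec1$. From now on, fix data in fold $\nu$ for which (9) holds. Only the random draws remain.

*Step 2: one round.* Condition on the previous rounds, so that $\pi$ and $J_0=\{a:\pi_a>1/m\}$ are fixed. Note that $|J_0|\le m-1$. Let $T$ be the set drawn in this round, and let $a_{m+1}$ be one further independent draw from $\pi$. Put $J^+=J_0\cup\{a_1,\dots,a_{m+1}\}$ and $T^+=T^0\cup J^+$.

We use exchangeability as in the sampling lemma of Gärtner and Welzl (2001):
$$
\mathbb E\sum_a\pi_ag_a(T)=\frac1{m+1}\,\mathbb E\sum_{h=1}^{m+1}g_{a_h}\big(T^0\cup J_0\cup\{a_{h'}:h'\ne h\}\big).
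$$
The $h$th term vanishes unless $a_h$ is drawn exactly once and lies outside $T^0\cup J_0$. In that case it equals $g_{a_h}(T^+\setminus\{a_h\})$. By Lemma 2(iii),
$$
\mathbb E\sum_a\pi_ag_a(T)\prec\frac1m\,\mathbb E\sum_{a\in J^+}g_a(T^0)\le\frac{G_{\nu-1}(2m)}m .
$$
The last inequality holds because $|J^+|\le2m$ and $J^+$ is independent of $T^0$.

Next, $\Delta_a(T)=0$ on $J_0$, and $\pi_a\le1/m$ elsewhere. So $\sum_a\pi_a\Delta_a(T)$ is at most $1/m$ times the sum of the $m$ largest $\Delta_a(T)$. By (9), this is $\prec1/N$. Thus $\zeta=\sum_a\pi_a\hat g_a(T)$ has conditional mean at most a number $\mu$, common to all rounds, with
$$
\mu\prec G_{\nu-1}(2m)/m+1/N .
$$

*Step 3: all rounds.* Let $\zeta_1,\dots,\zeta_N\in[0,\bar g]$ be the successive values of $\zeta$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_\tau\zeta_\tau/\bar g)\le\exp(2N\mu/\bar g)$. By Markov's inequality,
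$$
\sum_\tau\zeta_\tau\le2N\mu+\bar g(\log N)^2
$$
on an overwhelming event.

Round $\tau$ multiplies the total weight by $1+\zeta_\tau$, and no single weight exceeds the total. For every region $a$, therefore,
$$
\frac1{1+\bar g}\sum_{T\in\mathcal T_\nu}\hat g_a(T)\le\sum_{T\in\mathcal T_\nu}\log\{1+\hat g_a(T)\}\le\log p+\sum_\tau\zeta_\tau .
$$
Hence $N^{-1}\sum_{T\in\mathcal T_\nu}\hat g_a(T)\prec G_{\nu-1}(2m)/m+1/N$. Sum over $a\in J$ and use $g_a\le2\hat g_a+2\Delta_a$ together with (9). This proves (8).

*Step 4: induction.* We claim that
$$
G_\nu(k)\prec kN^{-1+1/d}+N^{-\nu/d}.
$$
For $\nu=0$ this is Lemma 2(i). If it holds for $\nu-1$, then $m_\nu\ge N^{1-\nu/d}$ gives $G_{\nu-1}(2m_\nu)/m_\nu\prec N^{-1+1/d}$. Also $m_\nu/N\le2N^{-\nu/d}$. So (8) gives the claim for $\nu$. Taking $\nu=d$ and $k=s$ yields $G_d(s)\prec sN^{-1+1/d}$. ∎

### C.5 Proof of Theorem 1

Condition on all folds and random draws, and let $\mu_{ji}$ be the conditional mean of $Z_k$. For each $T$ and $l$, all solution vectors are supported on $T$ and $H$ is symmetric. Therefore
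$$
c^\top\hat x^b+b^\top\hat x^c-\hat x^{c\top}H\hat x^b=c^\top x^b-(\hat x^c-x^c)^\top H(\hat x^b-x^b).
$$
The list $\mathcal T$ and the vector $H(\hat x^c-x^c)$ are independent of fold $d+1$. On $\mathcal E$, that vector has norm $\prec\eta$. Apply Lemma 3 in its direction with $u=(\log N)^2$. On an overwhelming event, the last term in the display is $\prec\eta N^{-1/2}$ in absolute value for all $T\in\mathcal T$ and all $l$. Propositions 3 and 4 now give
$$
|\mu_{ji}-Q_{ji}|\prec sN^{-1+1/d}+N^{-1/2-1/(2d)}.\tag{10}
$$

By (6) and Lemma 2(ii) applied to $T\cup S$, we have $\|x_l^\beta(T)\|\le C\{1+\|r_l^\beta(T)_S\|\}$, with no logarithmic factor. Also $\|\hat x-x\|\le1$ on $\mathcal E$ for $N\ge N_0$. By (5),
$$
Z_k-\mu_{ji}=\operatorname{tr}\Psi(\hat{\boldsymbol\Sigma}_k-\boldsymbol\Sigma),\qquad\|\Psi\|_F\le C\{1+G_d(s)\},\tag{11}
$$
where $\Psi$ is independent of the evaluation sample.

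Lemma 1(i) gives $|\hat Q_{ji}-\mu_{ji}|\le C\{1+G_d(s)\}\sqrt{u/N}$ with conditional probability at least $1-2e^{-u}$. Combine this with (10), $G_d(s)\prec sN^{-1+1/d}$ and $1\le u\le N$. ∎

### C.6 Proof of Theorem 2

Condition on all folds and draws, on the overwhelming event where (10) and (11) hold for every pair. Since $1/d<\delta$, there is an $\epsilon>0$ such that $|\mu_{ji}-Q_{ji}|\le N^{-1/2-\epsilon}$ for large $N$. Also $\|\Psi\|_F\le C$.

For a given pair, the variables $\xi_k=Z_k-\mu_{ji}$ are independent, identically distributed, centered Gaussian quadratic forms. Hence $\mathbb E\xi_k^4\le15(\mathbb E\xi_k^2)^2$. If their variance is zero and the null holds, then $|W_{ji}|=o(1)$ and the hypothesis is not rejected.

Otherwise, put $U=\sum_k\xi_k/(\sum_k\xi_k^2)^{1/2}$ and $\varrho=\mathbb E|\xi_1|^3/(\mathbb E\xi_1^2)^{3/2}\le15^{3/4}$. Jing, Shao and Wang (2003) prove that
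$$
\frac{\mathbb P(U\ge z)}{1-\Phi(z)}=1+O\{(1+z)^3\varrho\,n_1^{-1/2}\},\qquad0\le z\le n_1^{1/6}\varrho^{-1/3},
$$
with an absolute implied constant. The same holds for $-U$. Under the null,
$$
|W_{ji}|\le|U|(1-U^2/n_1)^{-1/2}+N^{-\epsilon}(\log N)^{1/2}.
$$
All critical values used by the two rules are $O(\sqrt{\log p})$. Since $\log p=o(n^{1/3})$ and $\log p\le\kappa\log N$, it follows that
$$
\mathbb P(P_{ji}\le x)\le\{1+o(1)\}x
$$
uniformly over true nulls and $x\in[x_\alpha,\alpha]$. A union bound and Proposition 1(i) prove (ii).

For (i), a rejected hypothesis has $R\ge\lceil P_{ji}/x_\alpha\rceil$. By summation by parts, each true null contributes at most
$$
\sum_{k=1}^\ell\frac1k\,\mathbb P\{(k-1)x_\alpha<P_{ji}\le kx_\alpha\}\le\{1+o(1)\}x_\alpha\sum_{k=1}^\ell\frac1k
$$
to the false discovery rate. Summing over at most $\ell$ nulls proves (i).

For (iii), Lemma 1(i) with one subject shows that $\sqrt q\,\xi_k$ has bounded subexponential norm. Truncate these variables at $n^{1/3}$ and apply Bernstein's inequality to their squares. This gives
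$$
\mathbb P\Big(\sum_k\xi_k^2>Cn/q\Big)\le Cne^{-n^{1/3}/C}=o(p^{-2}).
$$
Hence $\max_{i\ne j}\hat\Theta_{ji}\le C/N$ with probability tending to one. Theorem 1 with $u=3\log p$ gives $\max_{i\ne j}|\hat Q_{ji}-Q_{ji}|\le C\sqrt{\log p/N}$ with probability tending to one. So $P_{ji}\le x_\alpha$ for every effect above a sufficiently large multiple of $\sqrt{\log p/N}$, and both rules reject it. ∎

### C.7 Proof of Theorem 3

We use a sparse mixture, as Ren et al. (2015) do for entries of a precision matrix. Let $v$ be a unit vector supported outside $\{1,2\}$, and put $R_v=ve_1^\top+e_2v^\top$. Take all $N$ columns independent and Gaussian, with covariance $\boldsymbol\Sigma_v$ given by
$$
\Sigma_1=\Sigma_2=I,\qquad\Sigma_{21}=2\gamma(I+\epsilon R_v),\qquad0\le\epsilon\le1/2 .
$$
The canonical correlations lie in $[\gamma,3\gamma]$. The matrix $Q=\operatorname{pol}(I+\epsilon R_v)$ is the identity on the orthogonal complement of $\operatorname{span}(e_1,v,e_2)$. By Proposition 2 and its proof, this distribution belongs to $\mathcal M$ whenever $v$ has at most $s-2$ nonzero entries. The case $\epsilon=0$, denoted $\boldsymbol\Sigma_0$, has no senders.

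*Size of the effects.* Suppress $v$ in $R_v$ and write $Q=\exp\{\epsilon J_1+\epsilon^2J_2+O(\epsilon^3)\}$, with $J_1,J_2$ skew-symmetric. Symmetry of $Q^\top(I+\epsilon R)$ gives $J_1=(R-R^\top)/2$ and $J_2=-\{R^2-(R^\top)^2\}/4$. Thus
$$
v^\top Qe_1=\epsilon/2+O(\epsilon^2),\qquad Q_{21}=-\epsilon^2/8+O(\epsilon^3).
$$
Both quantities come from one fixed $3\times3$ problem and do not depend on $v$. For $\epsilon$ at most an absolute constant $\epsilon_0\le1/2$, their absolute values are at least $\epsilon/4$ and $\epsilon^2/16$.

*Distance from the null.* Let $\Xi_v=\boldsymbol\Sigma_0^{-1/2}(\boldsymbol\Sigma_v-\boldsymbol\Sigma_0)\boldsymbol\Sigma_0^{-1/2}$. Listing the four coordinates of regions $1$ and $2$ first,
$$
\Xi_v=\begin{pmatrix}0&\Lambda\otimes v^\top\\ \Lambda^\top\otimes v&0\end{pmatrix},
$$
where $\Lambda$ is a $4\times2$ matrix that does not depend on $v$, and $\|\Lambda\|\le4\gamma\epsilon\le1/2$. Let $\mathcal L_v$ be the likelihood ratio of the full sample against $\boldsymbol\Sigma_0$. For $v^\top w\ge0$, Gaussian integration gives
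$$
\mathbb E_0\mathcal L_v\mathcal L_w=\det(I-\Xi_v\Xi_w)^{-N/2}=\det\{I-(v^\top w)\Lambda^\top\Lambda\}^{-N}\le\exp(64N\gamma^2\epsilon^2v^\top w).
$$

Let $v$ have $h$ entries equal to $h^{-1/2}$, placed uniformly at random among $p_0$ given regions. For independent copies $v$ and $w$, the overlap $hv^\top w$ is hypergeometric. Its moment generating function is at most the corresponding binomial one (Hoeffding, 1963), so $\mathbb Ee^{\lambda hv^\top w}\le\exp\{h^2(e^\lambda-1)/p_0\}$. Choose
$$
\epsilon^2=\min\Big\{\epsilon_0^2,\ \frac h{64N\gamma^2}\log\Big(1+\frac{p_0}{5h^2}\Big)\Big\}.
$$
The chi-square divergence of the mixture from the null is then at most $e^{1/5}-1<1/4$. The total variation distance is therefore below $1/4$.

*Conclusion.* Three choices give the following effect sizes, up to absolute constants.

- With $(h,p_0)=(1,1)$, a fixed off-diagonal entry of $Q$ is at least $\min\{1,1/(\gamma\sqrt N)\}$.
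- With $(h,p_0)=(1,p-2)$, some off-diagonal entry is at least $\min\{1,\sqrt{\log p}/(\gamma\sqrt N)\}$.
- With $(h,p_0)=(s-2,p-2)$, the fixed entry $Q_{21}$ has absolute value at least $\min\{1,s\log p/(\gamma^2N)\}$. This uses $s\le p^{1/3}$.

The class $\mathcal M$ is invariant under relabeling of regions. For the first and third choices, any estimator errs by at least half the effect with probability at least $(1-1/4)/2=3/8$, under either the null or the mixture. This proves (i).

Under $\boldsymbol\Sigma_0$, the false discovery rate equals the probability of any rejection. Under the second and third mixtures that probability is at most $\alpha+1/4$, and so the same bound holds for some component of each mixture. This proves (ii). ∎
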